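# How few correct answers force computability?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A frequency algorithm guesses the values of a function on $n$ inputs at once, and only some of its guesses have to be right. In the structured version, the correct positions must include a member of a fixed set system. Balodis, Iraids and Freivalds (TAMC'15) showed that projective planes force computability with about $\sqrt n$ correct answers. They asked whether size consistent systems can do better, what the smallest attainable fraction is, and how the systems given by graphs can be classified. We treat the solutions of a frequency algorithm as a hypothesis class for online learning and obtain a finite criterion for forcing computability. Using it, we show that the smallest fraction is exactly $3/n$ for every $n\ge 10$. If all members must have the same size, as in a projective plane, the smallest fraction is $\Theta(n^{-2/3})$. The exponent stays the same when every position must also lie in equally many members. Finally, a graph forces computability if and only if it avoids five explicit subgraphs.

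## 1 Introduction

How often can a program be wrong about a function that is nevertheless guaranteed to be computable? Rose (1960) gave this question a precise form. An algorithm receives $n$ distinct numbers and guesses the value of the function on each, and at least $m$ guesses must be correct. Trakhtenbrot (1963) proved that the function is computable when $m>n/2$, whereas continuum many sets admit such an algorithm when $m\le n/2$. Kummer's (1992) cardinality theorem extends the first statement considerably (see Harizanov et al., 1992). Inclusions between frequency classes were studied by Kummer and Stephan (1995) and McNicholl (1995).

Balodis et al. (2015) found that the threshold $1/2$ disappears once the correct answers must follow a pattern. They fix a family of sets of positions, called a *structure*, and require all answers in some member to be correct. If every two members intersect, only computable sets can be handled. The lines of a projective plane therefore bring the fraction of correct answers down to about $n^{-1/2}$.

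To exclude structures that lower this fraction by adding unused positions, they introduced a condition called *size consistency*. They proved that $n^{-1/2}$ cannot be improved by size consistent structures with pairwise intersecting members. They left open whether other size consistent structures can go lower, and if so, how low. They also asked for a classification of the structures formed by the edges of a graph.

One step of our argument can be phrased in terms of computable online learning. Kalociński and Steifer (2025) prove a Projection Lemma: a learner that cannot be made to err forever outputs each target exactly, after a suitable finite sample. Thus one can prove that a function is computable by learning a class that contains it. The lemma is related to the locking sequences of Blum and Blum (1975), and a version for bounded mistakes appears in Delle Rose et al. (2024).

In our setting, the class consists of all functions on which a given frequency algorithm succeeds. Our learner need not be computable. It suffices that each hypothesis it produces is partial computable.

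## 2 Main results

We first summarize the results. Definitions, examples and formal statements follow in Sections 2.1–2.3.

Theorem 1 describes the structures that force computability in terms of orders of the positions. It turns the open problems into questions of finite combinatorics.

Section 2.2 settles the problem of the smallest fraction. Theorem 2 gives the exact answer, $3/n$. The optimal structure has members of very different sizes, so we also consider structures whose members have equal size. For these, Theorem 3 improves the fraction $n^{-1/2}$ of projective planes to the optimal order $n^{-2/3}$.

In Section 2.3, Theorem 4 lists all graphs that force computability.

### 2.1 Setting

A *structure* $\mathcal S$ on $[n]=\{1,\dots,n\}$ is a nonempty family of nonempty subsets of $[n]$. The elements of $[n]$ are *positions*. A set of positions is *live* if it contains a member of $\mathcal S$.

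**Definition 1** (structured frequency computation). A function $f:\mathbb N\to\mathbb N$ is *$\mathcal S$-computable* if there is a total computable $F:\mathbb N^n\to\mathbb N^n$ such that, for all pairwise distinct $x_1,\dots,x_n$, the set
$$\{i: F(x_1,\dots,x_n)_i=f(x_i)\}$$
is live. We call $\mathcal S$ *decisive* if every $\mathcal S$-computable subset of $\mathbb N$ is computable.

Sets are identified with their characteristic functions. For sets, we may assume that $F$ outputs bits.

**Definition 2** (blocking order). Fix an order $p_1,\dots,p_n$ of the positions. The *sweep* of $Z\subseteq[n]$ is the sequence
$$Z_t=Z\mathbin{\triangle}\{p_1,\dots,p_t\},\qquad t=0,\dots,n.$$
The sweep *survives* if every $Z_t$ is live. The order is *blocking* if no sweep survives.

A sweep turns a set into its complement, one position at a time. We refer to $t$ as time and will often use the identity
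$$Z_s\cap Z_t\cap\{p_{s+1},\dots,p_t\}=\emptyset\qquad(s<t).\tag{1}$$

**Example 1.** A structure is *overlapping* if every two members intersect. In this case every order is blocking, because $Z_0$ and $Z_n$ are disjoint. Strict majorities and projective planes are of this kind.

**Example 2.** The structure $\{\{1\},\{2\}\}$ has no blocking order. The sweep $\{p_2\},\{p_1,p_2\},\{p_1\}$ survives.

**Example 3.** Let $n=m^2$, and take the $m$ residue classes modulo $m$ as members. They are pairwise disjoint, yet the natural order is blocking. By (1), a class contained in both $Z_s$ and $Z_t$ forces $|s-t|<m$. Hence at most $m^2$ of the $m^2+1$ sets in a sweep are live.

**Theorem 1.** *For every structure $\mathcal S$, the following are equivalent:*

1. *$\mathcal S$ has a blocking order.*
2. *Every $\mathcal S$-computable function $f:\mathbb N\to\mathbb N$ is computable.*
3. *$\mathcal S$ is decisive.*
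4. *Fewer than continuum many sets are $\mathcal S$-computable.*

The proof, in Section 4.2, combines the Projection Lemma with a rank modeled on that of Littlestone (1988). We bound the rank by the classical extraction of thresholds from a deep tree, due to Shelah and Hodges (see Hodges, 1997). Kummer (1992) uses a similar extraction, and for sets the implication $(1)\Rightarrow(3)$ can also be obtained by his method. The learning argument handles unbounded values directly.

### 2.2 The smallest fraction of correct answers

The *size* of a structure is the least cardinality of a member. A structure of size $m$ on $[n]$ guarantees a fraction $m/n$ of correct answers. The next condition, from Balodis et al. (2015), says that no subset of the positions is guaranteed a larger fraction.

**Definition 3** (size consistency). A structure $\mathcal S$ of size $m$ on $[n]$ is *size consistent* if for every $K\subseteq[n]$ there is $B\in\mathcal S$ with
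$$|B\cap K|\le \frac mn\,|K|.$$

For an overlapping structure, taking $K$ to be a smallest member gives $m\ge\sqrt n$. Decisive structures in general can be much smaller.

**Theorem 2.** *For every $n\ge10$, the least size of a decisive, size consistent structure on $[n]$ is exactly $3$.*

The structure in the proof also has members of size proportional to $n$. To rule this out, call a structure *uniform* if all its members have the same cardinality. Call it *regular* if all positions belong to the same number of members. Projective planes have both properties. A uniform regular structure is size consistent, since the average of $|B\cap K|$ over its members is $m|K|/n$.

**Theorem 3.**

1. *Every decisive, size consistent, uniform structure on $[n]$ has size at least $n^{1/3}$.*
2. *For all sufficiently large $n$, there is such a structure of size at most $41\,n^{1/3}$.*
3. *For infinitely many $n$, there is a decisive, uniform, regular structure on $[n]$ of size $O((n\log n)^{1/3})$. Each position belongs to exactly two of its members.*

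The proofs are in Sections 4.3 and 4.4.

### 2.3 Graphs

A graph is a structure whose members are its edges. The algorithm must then be correct at both ends of some edge. Isolated vertices do not affect decisiveness.

We write $P_k$ and $C_k$ for the path and the cycle on $k$ vertices, and use sums and multiples for disjoint unions. Two further graphs are obtained from a path $v_1v_2v_3v_4v_5$. Adding the edge $v_2v_4$ gives the *bull*. Adding $v_1v_3$ instead gives the *tadpole*. Subgraphs need not be induced.

**Theorem 4.** *For a graph $G$ without isolated vertices, the following are equivalent:*

1. *$G$ is decisive.*
2. *None of $3K_2$, $2P_3$, $C_4$, $C_5$ and the tadpole is a subgraph of $G$.*
3. *$G$ is a subgraph of the bull, of $K_3+K_2$, or of a star with one extra edge joining two leaves.*

Balodis et al. (2015) settled several individual cases, including stars, the triangle, $2K_2$, $3K_2$ and $C_4$. Our contribution is the complete list. Section 4.5 proves all cases.

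## 3 Discussion

Theorems 2 and 3 show that the barrier at $\sqrt n$ comes from the requirement that members overlap. Two disjoint members allow the same guesses to be acceptable for two complementary labelings of the inputs. By Theorem 1, an uncomputable solution needs more: for every order, some vector of guesses must be acceptable for all $n+1$ threshold labelings.

Two questions remain. For structures that are both uniform and regular, our bounds differ by a factor of order $(\log n)^{1/3}$, and we do not know which is closer to the truth. Also, Theorem 4 determines when the $G$-computable sets are exactly the computable sets. It does not compare the classes given by two non-decisive graphs.

## 4 Proofs

A *sample* is a finite subset of $\mathbb N\times\mathbb N$, and functions are identified with their graphs. A *learner* is a partial map $L(\sigma,x)$ that predicts the label of $x$ from the sample $\sigma$ seen so far. An undefined prediction counts as a mistake.

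When an order is fixed, we identify $p_j$ with $j$. Thus a position $j\in Z$ belongs to $Z_t$ exactly when $t<j$. A position $j\notin Z$ belongs to $Z_t$ exactly when $t\ge j$.

### 4.1 Helpful lemmas

The lemmas of this section are proved in Appendix A. The first is the Projection Lemma of Kalociński and Steifer (2025), stated for one target and arbitrary labels.

**Lemma 1** (Projection Lemma). *If $L$ makes finitely many mistakes on every infinite sequence labeled by $f$, then $L(\sigma,\cdot)=f$ for some sample $\sigma\subseteq f$.*

We define *subtrees* of the tree of binary strings by induction. The subtree of height $0$ is empty. A subtree of height $h+1$ consists of a root $w$ and two subtrees of height $h$, whose nodes extend $w0$ and $w1$, respectively. Every string counts as an extension of itself. The next fact is standard.

**Lemma 2.** *Every two-coloring of a subtree of height $2h$ has a monochromatic subtree of height $h$.*

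The remaining lemmas concern sweeps.

**Lemma 3.**

*(a) The reverse of a blocking order is blocking.*

*(b) If each member of $\mathcal S'$ contains a member of $\mathcal S$, then a blocking order for $\mathcal S$ is blocking for $\mathcal S'$. Inserting or deleting positions that belong to no member preserves blocking.*

*(c) If the sweep of $Z$ survives, then there are members $B\subseteq Z\setminus\{p_1\}$ and $B'\subseteq([n]\setminus Z)\setminus\{p_n\}$.*

*(d) If $a<a'$, $a\notin Z$ and $a'\in Z$, then every $Z_t$ contains $a$ or $a'$.*

The next lemma shows that Example 3 is sharp. Its proof is a form of the moving-knife procedure of Dubins and Spanier (1961).

**Lemma 4.** *A structure with $m+1$ pairwise disjoint members of cardinality $m$ has no blocking order.*

**Lemma 5** (Bottleneck Lemma). *Let $D_1,\dots,D_k,C,D_{k+1},\dots,D_{2k}$ be consecutive intervals of an order, with union $\{a+1,\dots,b\}$. Let $A_1,\dots,A_N$ be sets of positions such that:*

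*(i) every $A_i$ meets every $D_j$;*

*(ii) for all disjoint $I,J\subseteq[N]$ of size $k$, there are $i\in I$ and $j\in J$ with $A_i\cap A_j\cap C\neq\emptyset$.*

*Then for every $Z$ there is a time $t$ with $a\le t\le b$ at which $Z_t$ contains no $A_i$.*

### 4.2 Proof of Theorem 1

The implications $(2)\Rightarrow(3)\Rightarrow(4)$ are immediate.

For $(4)\Rightarrow(1)$, suppose that no order is blocking. We use cuts in the rationals, which are standard examples of semirecursive sets (Jockusch, 1968). Fix a computable bijection $x\mapsto q_x$ from $\mathbb N$ to $\mathbb Q$. For a real $\alpha$, let $X_\alpha=\{x:q_x<\alpha\}$.

Given distinct $x_1,\dots,x_n$, the algorithm orders the positions so that $q_{x_{p_1}}<\dots<q_{x_{p_n}}$. It looks up in a finite table a set $Z$ whose sweep survives in this order. It answers $0$ on $Z$ and $1$ elsewhere. The inputs in $X_\alpha$ occupy the positions $p_1,\dots,p_t$ for some $t$. The set of correct answers is therefore $Z_t$, which is live. So all the continuum many sets $X_\alpha$ are $\mathcal S$-computable.

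We turn to $(1)\Rightarrow(2)$. After renaming positions, assume that $1,\dots,n$ is a blocking order. Let $f$ be $\mathcal S$-computable via $F$.

**A rank with finite certificates.** Call a finite partial function $g$ *admissible* if
$$\{i:F(x_1,\dots,x_n)_i=g(x_i)\}$$
is live for all distinct $x_1,\dots,x_n$ in its domain. Admissibility is decidable, and every finite restriction of $f$ is admissible.

A *certificate of depth $d$ over a sample $\sigma$* consists of the following data:

- for each binary string $w$ with $|w|<d$, a number $x_w$ and two distinct labels $a_w^0,a_w^1$;
- for each binary string $v$ with $|v|\le d$, an admissible function $g_v\supseteq\sigma$.

These must satisfy two conditions:

- $g_v(x_w)=a_w^b$ whenever $v$ extends $wb$;
- $g_v(x_w)$ is defined whenever $w$ extends $v$ and $|w|<d$.

The numbers along a branch are distinct. Indeed, if $w'$ properly extends $w$, then $g_{w'0}$ and $g_{w'1}$ agree at $x_w$ and disagree at $x_{w'}$.

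Let $\rho(\sigma)$ be the supremum of the depths of certificates over $\sigma$, and put $\rho(\sigma)=-1$ if there are none. Certificates can be truncated, so for $d\ge0$ we have $\rho(\sigma)\ge d$ exactly when one of depth $d$ exists. This relation is computably enumerable. Enlarging $\sigma$ cannot increase its rank, and $\rho(\sigma)\ge0$ when $\sigma\subseteq f$.

**The rank is bounded.** Suppose that there is a certificate of depth $4^n-2$. For $i=1,\dots,2n$, we construct a string $v_i$ and a subtree $T_i$ of height $2^{2n+1-i}-2$ whose nodes extend $v_i$. We start with the empty string and the tree of all strings of length less than $4^n-2$.

Given $v_i$ and $T_i$ with $i<2n$, color $w\in T_i$ with $1$ if $g_{v_i}(x_w)=a_w^1$, and with $0$ otherwise. Lemma 2 gives a monochromatic subtree of height $2^{2n-i}-1$. Let $c_i$ be its color and $w_i$ its root. Let $v_{i+1}$ be $w_i$ followed by the bit $1-c_i$. Let $T_{i+1}$ be the part of the monochromatic subtree that extends $v_{i+1}$.

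For $i\le 2n$ and $j<2n$, the value $g_{v_i}(x_{w_j})$ is defined, and
$$\mathbf 1\big[g_{v_i}(x_{w_j})=a^1_{w_j}\big]=\begin{cases}1-c_j&\text{if } j<i,\\ c_i&\text{if } j\ge i.\end{cases}\tag{2}$$
The first case holds because $v_i$ extends $v_{j+1}$. The second holds because $w_j$ lies in the monochromatic subtree chosen at step $i$.

Choose indices $i_1<\dots<i_n<2n$ with a common color $c$, and put $i_{n+1}=2n$. Define
$$u_s=x_{w_{i_s}},\qquad b_s=a^1_{w_{i_s}},\qquad h_t=g_{v_{i_{t+1}}}\qquad(1\le s\le n,\ 0\le t\le n).$$
If $c=0$, then (2) gives
$$h_t(u_s)=b_s\iff s\le t.\tag{3}$$
If $c=1$, we obtain (3) after reindexing by $s\mapsto n+1-s$ and $t\mapsto n-t$.

The numbers $u_s$ are distinct. Put $y=F(u_1,\dots,u_n)$ and $Z=\{s:y_s\ne b_s\}$. Suppose that $y_s=h_t(u_s)$. By (3), either $s\le t$ and $s\notin Z$, or $s>t$ and $s\in Z$. In both cases $s\in Z_t$. Since $h_t$ is admissible, $Z_t$ is live. This holds for every $t$, which contradicts blocking. Hence $\rho(\sigma)<4^n$ for all $\sigma$.

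**The learner.** Let $\sigma\subseteq f$ and $x\in\mathbb N$. We claim that at most one label $a$ satisfies
$$\rho(\sigma\cup\{(x,a)\})\ge\rho(\sigma).\tag{4}$$
Suppose that two labels do. Join their certificates of depth $\rho(\sigma)$ under a new root that carries $x$ and these two labels. As the admissible function at the root, take the restriction of $f$ to the domain of $\sigma$ and all numbers in the new tree. The result is a certificate of depth $\rho(\sigma)+1$ over $\sigma$, which is impossible.

Define $L(\sigma,x)$ to be the label satisfying (4) when there is exactly one. Otherwise leave it undefined. On a sequence labeled by $f$, each mistake strictly lowers the rank of the current sample. The rank never increases and remains nonnegative, so $L$ makes fewer than $4^n$ mistakes.

By Lemma 1, $L(\sigma,\cdot)=f$ for some sample $\sigma\subseteq f$. Fix this sample and the number $r=\rho(\sigma)$. To compute $f(x)$, search for a label $a$ together with a certificate of depth $r$ over $\sigma\cup\{(x,a)\}$. The search succeeds, and $f(x)$ is the only label it can return. ∎

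### 4.3 Proof of Theorem 2

**Size $3$ is attained.** Let $\mathcal S$ consist of:

- all triples containing both $1$ and $n$;
- all sets of more than $n/3$ positions that contain $1$;
- all sets of more than $2n/3$ positions.

Its size is $3$. A member that avoids $1$ has more than $2n/3$ elements, and a member that avoids $n$ has more than $n/3$ elements. Two such members intersect. By Lemma 3(c), the natural order is blocking, so $\mathcal S$ is decisive.

For size consistency, the table gives a member $B$ with $|B\cap K|\le 3|K|/n$ for each $K$.

| Cardinality $s$ of $K$ | Member $B$ | Elements of $B$ in $K$ |
|---|---|---|
| $s<n/3$ | $[n]\setminus K$ | $0$ |
| $n/3\le s<2n/3$ | $([n]\setminus K)\cup\{1\}$ | at most $1$ |
| $2n/3\le s<n$ | a triple of $\mathcal S$ not contained in $K$ | at most $2$ |
| $s=n$ | any triple of $\mathcal S$ | $3$ |

**Smaller sizes are impossible.** Suppose that $\mathcal S$ is decisive and size consistent, with size $m\le2$. Apply Definition 3 to $K=[n]\setminus\{x\}$. It gives a member with at most $m-1$ elements other than $x$. Thus every position lies in a member of cardinality $m$. For $m=1$, this contradicts Lemma 4 and Theorem 1.

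Let $m=2$. The two-element members form a graph on $[n]$ without isolated vertices, and it is decisive by Lemma 3(b). We use Theorem 4, whose proof does not depend on the present one. Since $n\ge 10$, the graph is a subgraph of a star with one extra edge. So some vertex $c$ is adjacent to all but at most two of the other vertices. Moreover, every set of more than $n/2$ positions is live, by Definition 3 applied to its complement.

Take a blocking order. After reversing it if necessary, we have $c\le(n+1)/2$. Choose neighbors $\ell,\ell'$ of $c$ with $c<\ell<\ell'$. Put $a=\lfloor c/2\rfloor$ and
$$Z=[n]\setminus\big(\{1,\dots,a\}\cup\{c,\ell\}\big).$$
For $t<c$, the complement of $Z_t$ has cardinality
$$|t-a|+2\le a+2\le\frac{n+1}4+2<\frac n2,$$
so $Z_t$ is live. For $t\ge c$, the set $Z_t$ contains $c$, and it contains $\ell$ or $\ell'$ by Lemma 3(d). The sweep survives, a contradiction. ∎

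### 4.4 Proof of Theorem 3

**Part 1.** Let the members have cardinality $m$, and let $K$ be the union of a maximal family of pairwise disjoint members. Theorem 1 and Lemma 4 give $|K|\le m^2$. Every member meets $K$. Size consistency therefore yields $1\le m|K|/n\le m^3/n$.

Both constructions below rely on Lemma 5. The union bounds that establish its condition (ii) are the usual ones for dispersers and expanding graphs (cf. Sipser, 1988; Pippenger, 1987).

**Part 2.** Let $k$ be a large even integer, and put $u=k^2/4$ and $N=2^{k/2}$. Let $V$ be an ordered set made of consecutive intervals
$$D_1,\dots,D_k,C,D_{k+1},\dots,D_{2k},$$
each of size $u$. Choose $Q_1,\dots,Q_N\subseteq V$ at random. Each $Q_i$ consists of one uniform draw from every $D_j$ and $k$ uniform draws from $C$, with all draws independent. We claim that the following hold together with positive probability:

- (P1) For every $I\subseteq[N]$ of size $k$, the set $\bigcup_{i\in I}Q_i$ contains more than half of $C$.
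- (P2) Every $T\subseteq V$ with $|T|\le u/10$ is disjoint from some $Q_i$.

If (P1) fails, then for some $I$ all $k^2$ draws from $C$ fall in a subset of size at most $u/2$. This has probability at most
$$N^k\,2^u\,2^{-k^2}=2^{-k^2/4}.$$

For (P2), fix $T$. With probability at least $1-|T|/u\ge0.9$, all draws of $Q_i$ from the intervals $D_j$ miss $T$. Each draw from $C$ also misses $T$ with probability at least $0.9$. Hence the probability that every $Q_i$ meets $T$ is at most
$$\exp\big(-N\cdot0.9^{k+1}\big)=\exp\big(-0.9\,(0.9\sqrt2)^k\big).$$
There are $\exp(O(k^2\log k))$ choices of $T$, and $0.9\sqrt2>1$. Both failure probabilities thus tend to zero. Fix sets satisfying (P1) and (P2).

Given a large $n$, take the largest even $k$ such that
$$2|V|+1=k^3+k^2/2+1\le n.$$
Then $k^3\le n\le\frac{41}{40}k^3$. Arrange $[n]$ as a copy of $V$, a single position $c$, a second copy of $V$, and the remaining positions, in this order. Let $A_i$ be the union of the two copies of $Q_i$, so that $|A_i|\le6k$. Put $m=41k\le41n^{1/3}$ and
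$$\mathcal S=\{B\subseteq[n]: |B|=m,\text{ and either } c\in B\text{ or }A_i\subseteq B\text{ for some }i\}.$$

We check that the order is blocking. The sets $A_i$ satisfy the hypotheses of Lemma 5 on each copy of $V$. Condition (i) holds by construction. Condition (ii) follows from (P1), since two subsets that each contain more than half of $C$ intersect. Given $Z$, apply the lemma to the first copy if $c\notin Z$, and to the second copy if $c\in Z$. At the resulting time $t$, the set $Z_t$ contains neither $c$ nor any $A_i$. It is therefore not live.

It remains to check size consistency. Suppose first that $|K|<n/m$. Then $|K|\le k^2/40=u/10$. Apply (P2) to the set of elements of $V$ that have a copy in $K$. It gives an $A_i$ disjoint from $K$. As $n-|K|\ge m$, we can enlarge $A_i$ to a member disjoint from $K$.

Suppose now that $|K|\ge n/m$, and put $j=n-|K|$. Take an $m$-element set $B$ that contains $c$ and as many positions outside $K$ as possible. Then
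$$|B\cap K|\le\max(1,m-j)\le \frac mn\,|K|.$$

**Part 3.** For large $k$, let $N$ be the largest even integer with $4N\ln N<k^2$. Then $N=\Theta(k^2/\log k)$. We choose perfect matchings $M_1,\dots,M_{3k}$ of $[N]$. The middle matchings $M_{k+1},\dots,M_{2k}$ are independent and uniformly random. The others are arbitrary, except that $M_1$ and $M_2$ share no edge.

Fix disjoint $I,J\subseteq[N]$ of size $k$. Expose a random matching by repeatedly revealing the partner of an unmatched vertex of $I$. Until an edge between $I$ and $J$ appears, all vertices of $J$ remain unmatched. Each step therefore produces such an edge with conditional probability at least $k/N$. Exhausting $I$ takes at least $k/2$ steps, so the matching has no such edge with probability at most $e^{-k^2/(2N)}$. By the choice of $N$,
$$N^{2k}e^{-k^3/(2N)}<1.$$
We can thus fix the middle matchings so that every such pair $I,J$ is joined by one of their edges.

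The positions are the pairs $(j,e)$ with $e\in M_j$, so $n=3kN/2$. The members are the sets
$$A_v=\{(j,e):e\in M_j,\ v\in e\},\qquad v\in[N].$$
They are distinct because $M_1$ and $M_2$ share no edge. Each has cardinality $3k$, and each position belongs to exactly two of them.

Order the positions by their first coordinate, breaking ties arbitrarily. The first $k$ and the last $k$ matchings give the intervals $D_j$ of Lemma 5, and the middle matchings together give $C$. Both hypotheses hold, so the order is blocking. Finally, $n=\Theta(k^3/\log k)$ gives $3k=O((n\log n)^{1/3})$. ∎

### 4.5 Proof of Theorem 4

By Theorem 1 and Lemma 3(b), subgraphs of decisive graphs are decisive, provided they have an edge.

**$(3)\Rightarrow(1)$.** Both $K_3+K_2$ and the star with an extra edge have an edge $ab$ whose removal leaves pairwise intersecting edges. Put $a$ first and $b$ last. If a sweep survived, Lemma 3(c) would give two disjoint edges, neither equal to $ab$. So this order is blocking.

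For the bull, use the order $v_5,v_2,v_3,v_4,v_1$, and suppose that the sweep of $Z$ survives. By Lemma 3(c), there is an edge inside $Z$ that avoids $v_5$, and an edge outside $Z$ that avoids $v_1$. The only pairs of disjoint edges are
$$\{v_1v_2,\,v_3v_4\},\qquad\{v_1v_2,\,v_4v_5\},\qquad\{v_2v_3,\,v_4v_5\}.$$
In each case we get $v_2\in Z$ and $v_4\notin Z$. Then $Z_2$ contains neither $v_2$ nor $v_4$. Every edge contains one of these vertices, so $Z_2$ is not live, a contradiction.

**$(1)\Rightarrow(2)$.** We show that none of the five graphs has a blocking order. Lemma 4 handles $3K_2$.

For $C_4$, let $Z$ consist of the later vertex from each side of the bipartition. By Lemma 3(d), every $Z_t$ meets both sides and is live.

For $2P_3$, let $Z$ consist of the later of the two centers and the later leaf of each path. Every $Z_t$ contains one of the centers and a leaf of each path, so it is live.

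For the last two graphs, we use the following observation:

> $(\ast)$ Suppose that $e,e'$ are disjoint edges, and $uv$ is an edge with $u<v$, $u<\min e$ and $\max e'<v$. Then the sweep of $Z=e\cup\{v\}$ survives.

Indeed, $Z_t$ contains $e$ for $t<\min e$, contains $uv$ for $u\le t<v$, and contains $e'$ for $t\ge\max e'$.

Both $C_5$ and the tadpole contain a path $v_1v_2v_3v_4v_5$, with extra edge $v_1v_5$ and $v_1v_3$, respectively. Suppose that we have a blocking order. By reversal, assume that $v_2<v_4$. We first use only the edges of the path.

If $v_3$ precedes both $v_1$ and $v_5$, take $Z=\{v_1,v_4,v_5\}$. If it follows both, take $Z=\{v_3,v_4\}$. In either case every $Z_t$ meets each of $\{v_2,v_4\}$, $\{v_1,v_3\}$ and $\{v_3,v_5\}$, and so it is live. Hence $v_3$ lies between $v_1$ and $v_5$.

Suppose that $v_1<v_3<v_5$. If $v_2<v_5$, take $Z=\{v_3,v_4,v_5\}$. Then $Z_t$ contains $v_4v_5$ for $t<v_2$, and contains $v_1v_2$ or $v_2v_3$ for $t\ge v_2$. If $v_5<v_2$, apply $(\ast)$ with $e=v_4v_5$, $e'=v_1v_2$ and $(u,v)=(v_3,v_4)$. Both cases contradict blocking, so $v_5<v_3<v_1$.

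If $v_1<v_4$, then $(\ast)$ applies with $e=v_3v_4$, $e'=v_1v_2$ and $(u,v)=(v_5,v_4)$. If $v_2<v_5$, it applies with $e=v_4v_5$, $e'=v_2v_3$ and $(u,v)=(v_2,v_1)$. We conclude that
$$v_5<v_2<v_4<v_1\qquad\text{and}\qquad v_3<v_1.$$

For $C_5$, now apply $(\ast)$ with $e=v_1v_2$, $e'=v_4v_5$ and $(u,v)=(v_5,v_1)$. For the tadpole, write $\{v_2,v_3\}=\{u,u'\}$ with $u<u'$. Apply $(\ast)$ with $e=u'v_1$, $e'=v_4v_5$ and $v=v_1$. In both cases a sweep survives, a contradiction.

**$(2)\Rightarrow(3)$.** Suppose first that $G$ is disconnected. Since it has no $3K_2$, it has exactly two components, and neither contains two disjoint edges. Each is therefore a star or a triangle. Since $G$ has no $2P_3$, one component is a single edge, and (3) follows.

Now let $G$ be connected, with a longest path $v_1\dots v_r$. The absence of $3K_2$ gives $r\le5$. If $r\le3$, then $G$ is a star or a triangle.

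Let $r=5$. An outside neighbor of $v_1$ or $v_5$ would lengthen the path. An outside neighbor of $v_3$ would give $3K_2$, and one of $v_2$ or $v_4$ would give $2P_3$. So there are no other vertices. The chord $v_1v_5$ gives $C_5$. Either of $v_1v_4$ and $v_2v_5$ gives $C_4$. Either of $v_1v_3$ and $v_3v_5$ gives the tadpole. Only $v_2v_4$ is possible, so $G$ is a subgraph of the bull.

Let $r=4$. The chord $v_1v_4$ is absent, since it gives $C_4$. If there are no other vertices, then for the same reason at most one of $v_1v_3$ and $v_2v_4$ is present. Thus $G$ is a subgraph of a star with an extra edge.

Otherwise, maximality of the path implies that every outside vertex has all its neighbors in $\{v_2,v_3\}$. By symmetry, let an outside vertex $w$ be adjacent to $v_2$. Either of the edges $wv_3$ and $v_1v_3$ would create a path on five vertices. Another outside vertex adjacent to $v_3$ would create $2P_3$. Hence every edge except $v_3v_4$ contains $v_2$, and (3) holds. ∎

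## A Proofs of helpful lemmas

*Proof of Lemma 1.* Suppose that no such sample exists. Start with the empty sample. Given the current sample $\sigma\subseteq f$, present a number $x$ at which $L(\sigma,x)$ is undefined or differs from $f(x)$, and add $(x,f(x))$ to $\sigma$. The resulting sequence is labeled by $f$, and $L$ errs in every round. ∎

*Proof of Lemma 2.* We show by induction that a subtree of height $h_0+h_1$ contains a subtree of color $0$ and height $h_0$, or one of color $1$ and height $h_1$. This is trivial when $h_0=0$ or $h_1=0$. Otherwise, by symmetry, let the root have color $0$. Apply the inductive hypothesis with $(h_0-1,h_1)$ to both halves. If either half has a subtree of color $1$ and height $h_1$, we are done. If not, join the two subtrees of color $0$ under the root. ∎

*Proof of Lemma 3.* (a) The sweep of $Z_n$ in the reverse order is $Z_n,Z_{n-1},\dots,Z_0$.

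(b) Every set that is live for $\mathcal S'$ is live for $\mathcal S$. Flipping a position that belongs to no member does not change whether a set is live.

(c) One of $Z_0,Z_1$ equals $Z\setminus\{p_1\}$. One of $Z_{n-1},Z_n$ equals $([n]\setminus Z)\setminus\{p_n\}$.

(d) We have $a'\in Z_t$ for $t<a'$, and $a\in Z_t$ for $t\ge a$. ∎

*Proof of Lemma 4.* Fix an order. For $i=1,\dots,m$, let $B_i$ be the member with the latest $i$-th element among the given members not yet chosen. Call this element $r_i$. Let $B_{m+1}$ be the remaining member, and put $r_{m+1}=n+1$. Put $\ell_1=0$, and for $i>1$ let $\ell_i$ be the $(i-1)$-th element of $B_i$. By the choice of $B_{i-1}$, we have $\ell_i<r_{i-1}$.

Let $Z$ be the union, over all $i$, of $B_i$ with its first $i-1$ elements removed. Since the members are disjoint, $B_i\subseteq Z_t$ whenever $\ell_i\le t<r_i$. Given $t$, take the least $i$ with $t<r_i$. Either $i=1$, or $\ell_i<r_{i-1}\le t$. In both cases $B_i\subseteq Z_t$, so the sweep survives. ∎

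*Proof of Lemma 5.* Consider the $k$ early times $\min D_j-1$ for $j\le k$, and the $k$ late times $\max D_j$ for $j>k$. All lie between $a$ and $b$. Suppose that at each of them the sweep contains some $A_i$, and choose one such index for each time.

Between any two of these times, a whole interval $D_j$ is flipped. By (1) and condition (i), the $2k$ chosen indices are distinct. Let $I$ and $J$ be the indices chosen at the early and the late times, respectively. All of $C$ is flipped between an early time and a late time. Thus (1) gives $A_i\cap A_j\cap C=\emptyset$ for all $i\in I$ and $j\in J$, contradicting (ii). ∎
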